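# Conditioning Generative Diffusion Models near a Manifold

Claude

*Autonomous unpublished manuscript*

### Sharp Particle Exponents for Guided Importance Sampling

**Abstract** Guided proposals with importance weights condition a pre-trained diffusion model on an exact linear observation, with an error that vanishes as the number of particles $N$ grows. We determine how large $N$ must be when the data lie on a smooth compact manifold, blurred by Gaussian noise of variance $\varepsilon\to0$. We assume fixed dimension, Brownian noising, exact scores, exact simulation, and an observation transversal to the manifold. For Bockstael's zero drift and constant drift proposals, a typical conditioned path ending near $z$ has weight $\varepsilon^{-\kappa(z)+o(1)}$, where $\kappa$ is an explicit function of principal angles. With $N=\varepsilon^{-a}$ and no resampling, the sampler converges to the conditional law *restricted to* $\{\kappa<a\}$, provided this set has positive mass and $\{\kappa=a\}$ has none. Its effective sample size nevertheless diverges. We then optimize over all linear auxiliary processes with $J$ updates at deterministic times. Under a curvature condition, approximating the conditioned path measure without resampling takes $\varepsilon^{-(\kappa_*+o(1))/2^J}$ particles as $2^{-J}\log(1/\varepsilon)\to\infty$, for an explicit constant $\kappa_*$. This is attained with one Jacobian of the score per update. If $\kappa_*>0$, a number of particles independent of $\varepsilon$ suffices exactly when $J\ge\log_2\log(1/\varepsilon)-O(1)$.

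## 1 Introduction

Training-free guidance steers a diffusion model towards an observation, but it generally produces the wrong conditional distribution. Importance weights remove this error in the limit of many particles [Wu+23; Car+24]. Bockstael [Boc25] builds such a sampler in continuous time from the guided proposals of [SMZ17; BMS20]. Under assumptions that include moment bounds on the weights, Theorem 5.1 of [Boc25] bounds the mean squared error by $C(1/M+1/N)$, for $M$ time steps and $N$ particles without intermediate resampling.

The constant $C$ is left undetermined. Section 8.2 of [Boc25] suggests better auxiliary processes, obtained by linearizing the drift, and notes that repeating this operation is expensive. We study what the existing auxiliaries cost, and how much any linear auxiliary can gain, when the data are close to a manifold.

### 1.1. Guided Proposals and their Efficiency

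Guided proposals generalize the bridges of Delyon and Hu [DH06]. A pulling term of the wrong strength makes a proposal singular to its target [BP10; SMZ17]. Our exponents measure a matrix version of this effect, which is cut off at noise level $\varepsilon$. Whitaker et al. [Whi+17] restart the linearization continually, and van der Meulen and Schauer [MS17] point out the cost of doing so. We know of no earlier bound on the number of restarts needed.

For generative diffusion, Strasman et al. [Str+26] prove upper bounds on the error of sequential Monte Carlo samplers. Karan et al. [KSC25] give a lower bound on the pathwise relative entropy of diffusion posterior sampling in a Gaussian example. Porteous et al. [Por+26] represent the bias of that method. Their analysis also uses the fact that the Jacobian of the denoiser tends to the tangent projection. Using this Jacobian as a covariance in the guidance is the idea of [Boy+24].

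Posterior sampling is cryptographically hard in the worst case [Gup+24]. Our lower bounds concern a narrower class of algorithms, but they are unconditional and already apply to spheres. To pass from weights to sample sizes, we use the truncation argument of Chatterjee and Diaconis [CD18].

### 1.2. Research and Contributions

We index denoising paths by the noise level $s$, which runs from $1$ down to $0$. A path $X$ *has drift* $b$ if $Y_t=X_{1-t}$ solves $\mathrm dY_t=b(1-t,Y_t)\mathrm dt+\mathrm dB_t$. The information available at level $s$ is $\mathcal F_s=\sigma(X_r:r\ge s)$.

**Definition 1.1** (Problem Statement). *Let $S\subset\mathbb R^d$ be a smooth compact submanifold without boundary, of dimension $k<d$ and not necessarily connected. Let $\mu$ be a probability measure with smooth positive density on $S$. The data and the noising process are*
$$X_0=Z+\sqrt\varepsilon\,\xi,\qquad X_s=X_0+\bar B_s,$$
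*where $Z\sim\mu$, $\xi\sim\mathcal N(0,I)$ and the Brownian motion $\bar B$ are independent. Fix $y_0\in\mathbb R^d$, $v\in\mathbb R^m$ and $L\in\mathbb R^{m\times d}$ with orthonormal rows. The target $\mathbb P^*$ is the law of $X$ given $X_1=y_0$ and $LX_0=v$.*

Any full rank condition can be written with orthonormal rows. Let $\varphi_u$ denote the centered Gaussian density with covariance $uI$. The unconditional drift is
$$b(s,x)=\frac{D_{s+\varepsilon}(x)-x}{s+\varepsilon},\qquad D_u(x)=x+u\nabla\log(\mu*\varphi_u)(x).$$

A *proposal* $\mathbb P^\circ$ starts at $y_0$ and has drift $b+g$, for an adapted guidance term $g$. On every interval $[r,1]$ with $r>0$, we require a unique non-exploding solution, and that $g$ is square integrable along every continuous path. Then $\mathbb P^\circ$ and $\mathbb P^*$ are equivalent on $\mathcal F_r$, and we write $W_r$ for $\mathrm d\mathbb P^*/\mathrm d\mathbb P^\circ$ on $\mathcal F_r$. When the derivative $W$ on the whole path exists, $N$ independent proposal paths give the estimator
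$$P_N(E)=\frac{\sum_{i=1}^N W^{(i)}\mathbf 1\{X^{(i)}\in E\}}{\sum_{i=1}^N W^{(i)}}.$$

**Contribution 1** (Exponents and truncation). *For a transversal observation, we compute the exponent $\kappa$ of each concrete proposal in [Boc25], and identify the limit of the sampler with polynomially many particles (Theorem 3.1). If $\kappa$ is not constant, any error bound $C/N$ requires $C\ge\varepsilon^{-\max\kappa+o(1)}$ (Corollary 3.1).*

**Contribution 2** (Optimal linear auxiliaries). *Under an additional curvature assumption, we find the smallest particle exponent for path events among all linear auxiliaries with $J$ updates at deterministic levels. Each update exactly halves it (Theorem 4.1 and Corollary 4.1). The lower bound allows full knowledge of $\mu$ and unlimited computation at every update.*

### 1.3. Outline

Section 2 reduces the importance weight to a quadratic functional of a Brownian bridge. Section 3 treats the concrete auxiliaries, and Section 4 the general linear ones. Section 5 discusses the scope of the results. Two preparatory lemmas are proved in Appendix A.

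### 1.4. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Let $P(z)$ be the orthogonal projection onto the tangent space of $S$ at $z$, and set
$$\Pi=L^\top L,\quad K=I-\Pi,\quad G(z)=LP(z)L^\top,\quad F=\{z\in S:Lz=v\},\quad \Lambda=\log(1/\varepsilon).$$
The following assumption is in force throughout.

**Assumption 1.1** (Transversality). *The fibre $F$ is nonempty, and $G(z)$ is invertible for all $z\in F$.*

Then $F$ is a compact manifold of dimension $q=k-m$. The eigenvalues of $G(z)$ are $\cos^2\theta_i(z)$, where $\theta_1,\dots,\theta_m$ are the principal angles between the row space of $L$ and the tangent space. The matrix
$$Q=PL^\top G^{-1}LP$$
is an orthogonal projection of rank $m$. It satisfies $LQ=LP$, and $P-Q$ projects onto the tangent space of $F$. We define two probability measures on $F$ by
$$\nu_0(\mathrm dz)\propto\mu(z)\det G(z)^{-1/2}\,\mathrm{vol}_F(\mathrm dz),\qquad \nu(\mathrm dz)\propto\varphi_1(y_0-z)\,\nu_0(\mathrm dz).$$

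We always take $\varepsilon\le1/2$. Constants may depend on $S,\mu,L,v,y_0$, but not on $\varepsilon$ or $J$. For a random quantity, $\mathcal O(r)$ means that every $L^p$ norm with $p<\infty$ is at most $C_pr$. The symbol $O_P(1)$ denotes a family that is tight, uniformly in $\varepsilon$ and in the proposals under consideration.

## 2 Pathwise Importance Weights

In this section, we compare $\mathbb P^*$ with a reference measure that does not depend on $\varepsilon$. Under the reference measure $\mathbb P^0$, we draw $\zeta\sim\nu$ and let $X$ be a Brownian bridge from $X_1=y_0$ to $X_0=\zeta$. Given $\mathcal F_s$, the law of $\zeta$ is proportional to $\varphi_s(X_s-z)\nu_0(\mathrm dz)$. We write
$$w_s=X_s-\zeta,$$
so that $w_s=\mathcal O(\sqrt s)$ under $\mathbb P^0$. From now on, $P$, $Q$ and $G$ are evaluated at $\zeta$ unless an argument is shown.

**Lemma 2.1** (Denoiser near a manifold). *For $u\in(0,2]$, $z\in S$ and $w\in\mathbb R^d$,*
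$$|D_u(z+w)-z-P(z)w|\le C(u+|w|^2),\qquad \|\nabla D_u(z+w)-P(z)\|\le C\left(u+|w|+|w|^3/u\right).$$
*The same holds with $(F,\nu_0,P-Q)$ in place of $(S,\mu,P)$.*

**Lemma 2.2** (Reference measure). *Under $\mathbb P^*$, one can define a random point $\zeta\in F$ with the following properties.*

1. *Its law converges to $\nu$ in total variation, and $w_s=\mathcal O(\sqrt\varepsilon)$ for $0\le s\le\varepsilon$.*
2. *On $\sigma(\zeta,\mathcal F_\varepsilon)$, we have $\mathrm{KL}(\mathbb P^*\Vert\mathbb P^0)\le C$.*
3. *The drift $b^*$ of $X$ under $\mathbb P^*$ satisfies $b^*+\Pi w_s/s=\mathcal O(\varepsilon^{-1/2})$ for $0<s\le\varepsilon$.*

The proofs are in Appendix A. Item 2 and the entropy inequality give
$$\mathbb P^*(E)\le\frac{C+\log2}{\log(1/\mathbb P^0(E))},\qquad E\in\sigma(\zeta,\mathcal F_\varepsilon).\tag{2.1}$$
For variables measurable with respect to this $\sigma$-algebra, tightness and convergence in probability therefore transfer from $\mathbb P^0$ to $\mathbb P^*$.

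**Proposition 2.1** (Size of the weight). *For a proposal with guidance $g$, let*
$$V=\int_\varepsilon^1\left|g_s+\frac{Qw_s}s\right|^2\mathrm ds,\qquad V'=\int_0^\varepsilon\left|g_s+\frac{\Pi w_s}s\right|^2\mathrm ds.$$
*For each fixed $\eta\in(0,1)$, under $\mathbb P^*$,*
$$\tfrac12(1-\eta)V-O_P(1)\le\log W_\varepsilon\le\tfrac12(1+\eta)V+O_P(1).$$
*If $V'=O_P(1)$ under $\mathbb P^*$, then $W$ exists and $\log W=\log W_\varepsilon+O_P(1)$.*

*Proof.* Under $\mathbb P^0$, the drift is $b^0=\mathbb E^0[\zeta-X_s\mid\mathcal F_s]/s$, which is given by the denoiser of $\nu_0$. For $s\ge\varepsilon$, Lemma 2.1 yields
$$b^0=-\frac{(I-P+Q)w_s}s+\mathcal O(1),\qquad b=-\frac{(I-P)w_s}{s+\varepsilon}+\mathcal O(1).$$
Hence $b^0-b=-Qw_s/s+\mathcal O(1+\varepsilon s^{-3/2})$, and
$$\int_\varepsilon^1(1+\varepsilon s^{-3/2})^2\,\mathrm ds\le C.\tag{2.2}$$
So $\Delta=\int_\varepsilon^1|b^0-b-g|^2\mathrm ds$ satisfies $\sqrt\Delta=\sqrt V+O_P(1)$.

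By Girsanov's theorem, $\log(\mathrm d\mathbb P^0/\mathrm d\mathbb P^\circ)=\mathcal M+\Delta/2$ on $\mathcal F_\varepsilon$. Here $\mathcal M$ is the final value of a continuous $\mathbb P^0$-local martingale with quadratic variation $\Delta$. The exponential supermartingale gives
$$\mathbb P^0\left(|\mathcal M|\ge\eta\Delta/2+x\right)\le2e^{-\eta x}.$$
After decreasing $\eta$, this proves the stated bounds for $\log(\mathrm d\mathbb P^0/\mathrm d\mathbb P^\circ)$, and they transfer to $\mathbb P^*$ by (2.1). The remaining factor is tight, because $\mathbb E^*|\log(\mathrm d\mathbb P^*/\mathrm d\mathbb P^0)|\le C+2/e$ on $\mathcal F_\varepsilon$.

For $s\le\varepsilon$, Lemmas 2.1 and 2.2 give $b=\mathcal O(\varepsilon^{-1/2})$ under $\mathbb P^*$. With item 3 of Lemma 2.2, it follows that
$$\int_0^\varepsilon|b^*-b-g|^2\mathrm ds\le3V'+O_P(1).$$
Girsanov's formula under $\mathbb P^*$ then shows that $\log(W_r/W_\varepsilon)$ has an almost surely finite limit as $r\downarrow0$, and that this limit is $O_P(1)$. The singular part of $\mathbb P^*$ is carried by $\{W_r\to\infty\}$, so it vanishes. □

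**Lemma 2.3** (Averaging in logarithmic time). *Let $H$ be a bounded measurable matrix function on $F$. Under $\mathbb P^0$, uniformly in $r\in(0,1]$,*
$$\int_r^1\frac{|H(\zeta)w_s|^2}{s^2}\,\mathrm ds=\|H(\zeta)\|^2\log(1/r)+O_P(1)\sqrt{1+\log(1/r)}.$$

*Proof.* Write $w_s=B_s+s(y_0-\zeta-B_1)$, with $B$ a Brownian motion independent of $\zeta$. Given $\zeta$, the variable $|HB_s|^2/s$ has mean $\|H\|^2$. Its covariance with $|HB_{s'}|^2/s'$ is $2\|H^\top H\|^2s'/s$ for $s'\le s$. Integrating against $\mathrm ds/s$ gives the claim with $B_s$ in place of $w_s$. The remaining term changes the square root of the integral by $O_P(1)$. □

## 3 Concrete Auxiliaries

In this section, we study the zero drift approximation (ZDA), the constant drift approximation (CDA) and its gradient propagated version (GCDA) from [Boc25, Section 5.4]. The constant drifts are refreshed continuously, which gives the guidance terms in Table 3.1. For comparison, we include a proposal that uses no guidance until level $\varepsilon$.

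| Proposal | Guidance $g(s,x)$ | Gain $H$ | Exponent $\kappa$ |
|---|---|---|---|
| Unguided | $\mathbf 1\{s\le\varepsilon\}L^\top(v-Lx)/s$ | $0$ | $m/2$ |
| ZDA | $L^\top(v-Lx)/s$ | $\Pi$ | $\sum_i\sin^2\theta_i$ |
| CDA | $L^\top(v-L(x+sb))/s$ | $\Pi P$ | $\frac12\sum_i\sin^2\theta_i$ |
| GCDA | $(I+s\nabla b)L^\top(v-L(x+sb))/s$ | $P\Pi P$ | $\frac12\sum_i\sin^4\theta_i$ |

**Table 3.1:** Four proposals. The gain and the exponent are functions on $F$.

### 3.1. Behavior with Polynomially Many Particles

**Theorem 3.1** (Truncation). *Let Assumption 1.1 hold, and take a proposal from Table 3.1. The following hold as $\varepsilon\to0$.*

1. *The weight $W$ exists, and $\Lambda^{-1}\log W-\kappa(\zeta)\to0$ in $\mathbb P^*$-probability.*
2. *Let $N=\lceil\varepsilon^{-a}\rceil$, where $\nu(\kappa<a)>0$ and $\nu(\kappa=a)=0$. For every Borel set $A\subset\mathbb R^d$ with $\nu(\partial A)=0$,*
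$$P_N(X_0\in A)\to\nu(A\mid\kappa<a)\ \text{ in probability},\qquad\text{whereas}\qquad\mathbb P^*(X_0\in A)\to\nu(A).$$
*Moreover, the effective sample size $(\sum_iW^{(i)})^2/\sum_i(W^{(i)})^2$ tends to infinity in probability.*

*Proof.* **Item 1.** Under $\mathbb P^0$ and for $s\ge\varepsilon$, Lemma 2.1 gives
$$X_s+sb-\zeta=Pw_s+\mathcal O(s+\varepsilon s^{-1/2}),\qquad I+s\nabla b=\frac{s\nabla D_{s+\varepsilon}+\varepsilon I}{s+\varepsilon}=P+\mathcal O(\sqrt s+\varepsilon/s).$$
Since $v=L\zeta$, all four proposals satisfy $g_s=-Hw_s/s+\mathcal O(1+\varepsilon s^{-3/2})$. By (2.2) and Lemma 2.3, $V/\Lambda-\|Q-H\|^2\to0$ in probability.

To evaluate the norm, note that $\Pi P=\Pi Q$ and $P\Pi P=Q\Pi Q$. The eigenvalues of $Q\Pi Q$ on the range of $Q$ are those of $G$. Therefore
$$\|Q\|^2=m,\quad\|Q-\Pi\|^2=2(m-\operatorname{tr}G),\quad\|Q-\Pi Q\|^2=m-\operatorname{tr}G,\quad\|Q-Q\Pi Q\|^2=\|I-G\|^2.$$
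In each case, this is $2\kappa$.

For the first two proposals, $V'=0$. For the other two, we use $b=\mathcal O(\varepsilon^{-1/2})$ and $\nabla b=\mathcal O(\varepsilon^{-1})$ under $\mathbb P^*$ for $s\le\varepsilon$. The differences
$$g^{\rm CDA}-g^{\rm ZDA}=-\Pi b,\qquad g^{\rm GCDA}-g^{\rm CDA}=-\nabla b\,\Pi(w_s+sb)$$
are then $\mathcal O(\varepsilon^{-1/2})$, so $V'=O_P(1)$. Proposition 2.1 completes the argument.

**Item 2.** The limit of $\mathbb P^*(X_0\in A)$ follows from Lemma 2.2. We split the sum $N^{-1}\sum_iW^{(i)}\mathbf 1_A(X_0^{(i)})$ according to the size of the weights.

- A weight above $N\Lambda$ occurs with probability at most $N\,\mathbb P^\circ(W>N\Lambda)\le1/\Lambda$.
- The weights in $(N/\Lambda,N\Lambda]$ contribute at most $\mathbb P^*(N/\Lambda<W\le N\Lambda)$ in expectation. This tends to zero by item 1, since $\nu(\kappa=a)=0$.
- The weights up to $N/\Lambda$ contribute a term of variance at most $1/\Lambda$. Its mean is $\mathbb P^*(X_0\in A,\,W\le N/\Lambda)$, which tends to $\nu(A\cap\{\kappa<a\})$.

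So the sum converges in probability to $\nu(A\cap\{\kappa<a\})$. Dividing by the case $A=\mathbb R^d$ gives the limit of $P_N$. The same split shows that $\max_iW^{(i)}/N\to0$ in probability. The effective sample size is at least $\sum_iW^{(i)}/\max_iW^{(i)}$, so it diverges. □

**Corollary 3.1** (Size of the constant). *Suppose that $\kappa$ is not constant. If the mean squared error of $P_N(X_0\in A)$ is at most $C(\varepsilon)/N$ for all balls $A$ and all $N$, then $C(\varepsilon)\ge\varepsilon^{-\max\kappa+o(1)}$.*

*Proof.* Take $a\in(\min\kappa,\max\kappa)$ with $\nu(\kappa=a)=0$. Take a small ball $A$ around a maximizer of $\kappa$, with $\nu(\partial A)=0$ and $\kappa>a$ on $A\cap F$. At $N=\lceil\varepsilon^{-a}\rceil$, the mean squared error tends to $\nu(A)^2>0$. Now let $a$ increase to $\max\kappa$. □

### 3.2. Examples

**Example 3.1** (A lost mode). Let $\Sigma$ and $\Sigma'$ be the unit spheres in $\mathbb R^3$ centered at $0$ and $(3,0,\sqrt{0.9})$. Let $S=\Sigma^m\cup(\Sigma')^m$, and condition every third coordinate to be zero. All angles vanish on the first component, and $\sin^2\theta_i=0.9$ on the second. There, the exponents of ZDA, CDA and GCDA are $0.9m$, $0.45m$ and $0.405m$. For every positive $a$ below the respective exponent, the sampler loses the second component while its effective sample size diverges.

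**Example 3.2** (Guidance can increase the cost). The exponent of ZDA exceeds that of the unguided proposal wherever the average of $\sin^2\theta_i$ exceeds $1/2$. For a fixed tangent space and a uniformly random row space of $L$, the expectation of this average is $1-k/d$.

## 4 Adaptive Auxiliaries

In this section, we allow arbitrary linear auxiliary processes. Section 4.1 states the result. Section 4.2 proves the lower bound, and Section 4.3 constructs a proposal that attains it.

### 4.1. The Optimal Exponent

**Definition 4.1** ($J$-update proposal). *Fix deterministic levels $1=s_0\ge s_1\ge\dots\ge s_J\ge s_{J+1}=0$. At level $s_j$, choose an auxiliary process $\tilde X$ whose drift is affine in the state, as any measurable function of the path so far. On $(s_{j+1},s_j]$, use $g=\nabla\log\tilde h$, where $\tilde h(s,x)$ is the density of $L\tilde X_0$ at $v$ given $\tilde X_s=x$.*

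The coefficients may depend on time, and all choices may depend on $\mu$ and $\varepsilon$. The case $J=0$ consists of the linear guided proposals of [SMZ17; BMS20]. Since $\log\tilde h$ is quadratic in $x$,
$$g(s,x)=-\frac{H_sx+o_s}{s},\qquad s\in(s_{j+1},s_j],\tag{4.1}$$
where $H_s$ is symmetric and $(H_s,o_s)$ is $\mathcal F_{s_j}$-measurable. The lower bound uses only this property.

An affine guidance term can follow a flat fibre indefinitely, so we need the fibre to bend.

**Assumption 4.1** (Curvature). *For no unit vector $n\in\ker L$ does the function $z\mapsto n\cdot z$ on $F$ have a critical point at which its Hessian is the zero form.*

This holds if $F$ is a sphere or an ellipsoid of dimension $q\ge1$ and codimension one in $\{Lx=v\}$. It is preserved by products and disjoint unions, so it holds in Example 3.1.

For a symmetric $m\times m$ matrix $\Gamma$, define
$$\kappa_\Gamma(z)=\tfrac12\|Q(z)-L^\top\Gamma L\|^2=\tfrac12\sum_{i=1}^m\left(1-\cos^4\theta_i(z)\right)+\tfrac12\|\Gamma-G(z)\|^2,\tag{4.2}$$
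and set
$$\kappa_*=\min_\Gamma\max_{z\in F}\kappa_\Gamma(z).$$
The second equality in (4.2) follows from $LQL^\top=G$. Since $\kappa_I=\sum_i\sin^2\theta_i$, we have
$$\kappa_\Gamma\ge\tfrac12\kappa_I\quad\text{for every }\Gamma.\tag{4.3}$$
Thus $\kappa_*>0$ unless all angles vanish on $F$. In Example 3.1, $\kappa_*=0.495m$, compared with $0.5m$ for the unguided proposal.

**Theorem 4.1** (Each update halves the exponent). *Let Assumption 1.1 hold, and set $\lambda=2^{-J}\Lambda$.*

1. *Let Assumption 4.1 hold and let $0<a<\kappa_*$. There are $c,\lambda_0>0$ such that, whenever $\lambda\ge\lambda_0$, every $J$-update proposal satisfies*
$$\mathbb P^*(W_\varepsilon>e^{a\lambda})\ge c.$$
2. *For every $a>\kappa_*$, the $J$-update proposal of Definition 4.2 below satisfies $\log W\le a\lambda+O_P(1)$ under $\mathbb P^*$, uniformly in $\varepsilon$ and $J$.*

To express this in terms of particles, let
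$$\mathrm{err}=\sup_E\mathbb E\left[(P_N(E)-\mathbb P^*(E))^2\right],$$
where the supremum runs over path events. This is the quantity bounded in [Boc25, Proposition 4.1].

**Corollary 4.1** (Particles versus updates). *Let Assumptions 1.1 and 4.1 hold. Let $\varepsilon\to0$, with $J$ and $N$ depending on $\varepsilon$.*

1. *If $\lambda\to\infty$ and $N\le e^{a\lambda}$ for some $a<\kappa_*$, then $\liminf\mathrm{err}>0$ for all $J$-update proposals. This remains true under any other weighting of the $N$ paths.*
2. *If $Ne^{-a\lambda}\to\infty$ for some $a>\kappa_*$, then $\mathrm{err}\to0$ for the proposal of Definition 4.2.*
3. *Let $\kappa_*>0$ and let $\delta>0$ be sufficiently small. Then $\limsup\mathrm{err}\le\delta$ can be achieved with $N$ independent of $\varepsilon$ if and only if $J\ge\log_2\Lambda-O(1)$.*
4. *If the particles are resampled by any rule at a fixed number $R$ of deterministic levels, item 1 holds for their ancestral paths whenever $N\le e^{a\lambda/(R+1)}$.*

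*Proof.* **Item 1.** Take $a'\in(a,\kappa_*)$ and $E=\{W_\varepsilon>e^{a'\lambda}\}$. Then $\mathbb P^*(E)\ge c$, while $N\,\mathbb P^\circ(E)\le Ne^{-a'\lambda}\to0$. With probability tending to one, no particle lies in $E$. So $\liminf\mathrm{err}\ge c^2$.

**Item 2.** Let $I_N(E)=N^{-1}\sum_iW^{(i)}\mathbf 1\{X^{(i)}\in E\}$. Truncating the weights at $x$ gives
$$\mathbb E|I_N(E)-\mathbb P^*(E)|\le\sqrt{x/N}+2\,\mathbb P^*(W>x).$$
Also $|P_N(E)-I_N(E)|\le|1-I_N(\Omega)|$, where $\Omega$ is the whole path space. Hence
$$\mathrm{err}\le2\sqrt{x/N}+4\,\mathbb P^*(W>x).\tag{4.4}$$
Take $x=\sqrt{Ne^{a\lambda}}$.

**Item 3.** The condition on $J$ says that $\lambda$ is bounded. In that case $W$ is tight, and (4.4) gives sufficiency. Otherwise, item 1 applies along a subsequence, with a constant $c$ that does not depend on $N$.

**Item 4.** The resampling levels split $W_\varepsilon$ into at most $R+1$ conditional likelihood ratios. On $E$, one of them exceeds $x=e^{a'\lambda/(R+1)}$. Given its past, a propagated particle produces such a ratio with probability at most $1/x$. So some ancestral path lies in $E$ with probability at most $(R+1)N/x\to0$. □

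### 4.2. Proof of Theorem 4.1, Item 1

At level $s_j$, the endpoint is still uncertain by $\sqrt{s_j}$ along $F$. Over that distance, $F$ departs from every affine approximation by about $s_j$. This departure exceeds the remaining noise $\sqrt s$ once $s\ll s_j^2$, so an update is useful only until then. Lemma 4.1, given after the proof, makes the departure precise.

*Proof.* We work under $\mathbb P^0$. Fix a small $\eta>0$ and a constant $\beta=\beta(\eta)\ge\log(1/\eta)$, which is chosen in Step 2. The constants $C$ below do not depend on $\eta$. Only levels above $\varepsilon$ matter, so we replace each $s_j$ by $\max(s_j,\varepsilon)$.

**Step 1: Levels at which the auxiliary is outdated.** For $0\le j\le J$, define the possibly empty intervals
$$U_j=(s_{j+1},e^{-\beta}s_j^2],\qquad u_j=\int_{U_j}\frac{\mathrm ds}s,\qquad U=\bigcup_jU_j.$$
The numbers $\ell_j=\log(1/s_j)$ satisfy $\ell_0=0$, $\ell_{J+1}=\Lambda$ and $\ell_{j+1}\le2\ell_j+\beta+u_j$. Therefore $\Lambda\le\sum_{j=0}^J2^{J-j}(\beta+u_j)$, and
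$$\bar u:=u_0+\frac12\sum_{j=1}^Ju_j\ge\lambda-2\beta.\tag{4.5}$$
We also have $\sum_ju_j\le2\bar u$.

**Step 2: The cost at one level.** Let $\mathcal C$ be the convex set of symmetric matrices with $0\le\Gamma\le I$. It contains every $G(z)$, and $\kappa_\Gamma\le m$ for $\Gamma\in\mathcal C$. Let $\Gamma_s$ be the nearest point of $\mathcal C$ to $LH_sL^\top$.

Fix $s\in U_j$. Set $t=s/s_j\le\eta$, $\mathcal G_j=\sigma(\zeta,\mathcal F_{s_j})$ and
$$T_s=|H_sX_s+o_s-Qw_s|^2/s.$$
By (4.1), $V\ge\int_UT_s\,\mathrm ds/s$. Given $\mathcal G_j$, the state $X_s$ is Gaussian with mean $(1-t)\zeta+tX_{s_j}$ and covariance $s(1-t)I$. Writing $o_s'=o_s+tH_sX_{s_j}$, we obtain
$$\mathbb E^0[T_s\mid\mathcal G_j]=\underbrace{(1-t)\|H_s-Q\|^2}_{\rm(I)}+\underbrace{\frac1s\left|(1-t)H_s\zeta+o_s'-tQw_{s_j}\right|^2}_{\rm(II)}.$$
We distinguish two cases, both determined by $\mathcal F_{s_j}$.

- **Case $\|H_sK\|\le\eta$.** Symmetry gives $\|H_s-\Pi H_s\Pi\|\le2\eta$. Projection onto $\mathcal C$ does not increase the distance to $G(\zeta)$. So (4.2) gives $\|H_s-Q\|\ge\sqrt{2\kappa_{\Gamma_s}(\zeta)}-2\eta$, and hence ${\rm(I)}\ge2\kappa_{\Gamma_s}(\zeta)-C\eta$.

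- **Case $\|H_sK\|>\eta$.** Some row of $H_sK$ has norm at least $\eta/\sqrt d$. Since $\Pi\zeta=L^\top v$ is deterministic, the corresponding coordinate of $(1-t)H_s\zeta+o_s'$ equals $\rho\,(n\cdot\zeta+n_0)$. Here $\rho\ge\eta/(2\sqrt d)$, the vector $n\in\ker L$ has unit length, and $\rho,n,n_0$ are $\mathcal F_{s_j}$-measurable. By Lemma 4.1, outside an event of probability $\eta$,
$$\frac{\rho\,|n\cdot\zeta+n_0|}{\sqrt s}\ge\frac{\rho\,c_\eta s_j}{\sqrt s}\ge\frac{\eta\,c_\eta e^{\beta/2}}{2\sqrt d}.$$
We choose $\beta$ so that the right-hand side is at least $1+\sqrt{2m}$. The variable $|tQw_{s_j}|^2/s$ has mean at most $Ct$, so it is at most $1$ outside an event of probability $C\eta$. Outside these two events, ${\rm(II)}\ge2m$.

Combining the cases, with probability at least $1-C\eta$,
$$\min\left\{2m,\mathbb E^0[T_s\mid\mathcal G_j]\right\}\ge2\kappa_{\Gamma_s}(\zeta)-C\eta.\tag{4.6}$$

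**Step 3: Concentration.** Let $f_s=\min\{T_s,1/\eta\}$. The squared norm $T$ of any Gaussian vector satisfies $\mathbb ET^2\le3(\mathbb ET)^2$. Apply the inequality $\min\{x,1/\eta\}\ge x-\eta x^2$ to $x=T\min\{1,2m/\mathbb ET\}\le T$, conditionally on $\mathcal G_j$. This gives
$$\mathbb E^0[f_s\mid\mathcal G_j]\ge\min\left\{2m,\mathbb E^0[T_s\mid\mathcal G_j]\right\}-12m^2\eta.$$
By (4.6), the deficit $(2\kappa_{\Gamma_s}(\zeta)-\mathbb E^0[f_s\mid\mathcal G_j])_+$ has mean at most $C\eta$. By Markov's inequality, its integral over $U$ against $\mathrm ds/s$ is at most $\sqrt\eta\,\bar u$, outside an event of probability $C\sqrt\eta$.

Next, the variables
$$\mathcal I_j=\int_{U_j}\left(f_s-\mathbb E^0[f_s\mid\mathcal G_j]\right)\frac{\mathrm ds}s$$
are martingale differences, because $\mathcal I_j$ is $\mathcal G_{j+1}$-measurable. Given $\mathcal G_j$ and for $s'\le s$ in $U_j$, the standardized versions of $X_s$ and $X_{s'}$ have cross-covariance $\varrho I$ with $0\le\varrho\le\sqrt{s'/s}$. Gebelein's inequality [Geb41] states that square integrable functions of two such Gaussian vectors have correlation at most $\varrho$ in absolute value. Therefore $\mathbb E^0\mathcal I_j^2\le4u_j/\eta^2$. By Chebyshev's inequality, $|\sum_j\mathcal I_j|\le\sqrt\eta\,\bar u$ outside an event of probability $8/(\eta^3\bar u)$.

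Thus, outside an event of probability $C\sqrt\eta+8/(\eta^3\bar u)$,
$$\frac V2\ge\int_U\kappa_{\Gamma_s}(\zeta)\frac{\mathrm ds}s-\sqrt\eta\,\bar u.\tag{4.7}$$

**Step 4: Reduction to one deterministic matrix.** On $U_0$, the matrices $\Gamma_s$ are deterministic. On the other intervals, we use (4.3). Convexity of $\Gamma\mapsto\kappa_\Gamma$ gives
$$\int_U\kappa_{\Gamma_s}(\zeta)\frac{\mathrm ds}s\ge\int_{U_0}\kappa_{\Gamma_s}(\zeta)\frac{\mathrm ds}s+(\bar u-u_0)\kappa_I(\zeta)\ge\bar u\,\kappa_{\bar\Gamma}(\zeta),$$
where
$$\bar\Gamma=\frac1{\bar u}\left(\int_{U_0}\Gamma_s\frac{\mathrm ds}s+(\bar u-u_0)I\right)\in\mathcal C$$
is deterministic. By definition, $\max_F\kappa_{\bar\Gamma}\ge\kappa_*$.

Fix $a'\in(a,\kappa_*)$. The functions $\kappa_\Gamma$ with $\Gamma\in\mathcal C$ are uniformly Lipschitz on $F$, and $\nu$ has a positive density. Hence $\nu(\kappa_{\bar\Gamma}>a')\ge3c$, for a constant $c>0$ that depends neither on the proposal nor on $\eta$.

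Now choose $\eta$ small enough that $(1-\eta)(a'-\sqrt\eta)>a$. By (2.1) and (4.5), we may also require that (4.7) fails with $\mathbb P^*$-probability at most $c$ for all large $\lambda$. Note that $\lambda\to\infty$ forces $\varepsilon\to0$. Lemma 2.2 and Proposition 2.1 then show that, with $\mathbb P^*$-probability at least $2c-o(1)$,
$$\log W_\varepsilon\ge(1-\eta)(a'-\sqrt\eta)(\lambda-2\beta)-O_P(1).$$
The claim follows for $\lambda$ large. □

#### Lemma for Theorem 4.1

**Lemma 4.1** (Anti-concentration). *Let Assumption 4.1 hold. For every $\eta>0$, there is $c_\eta>0$ with the following property. For all $r\in(0,1]$, all $\mathcal F_r$-measurable unit vectors $n\in\ker L$ and all $\mathcal F_r$-measurable numbers $n_0$,*
$$\mathbb P^0\left(|n\cdot\zeta+n_0|\le c_\eta r\right)\le\eta.$$

*Proof.* The assumption implies $q\ge1$. By compactness, we can cover the product of $F$ and the unit sphere of $\ker L$ by finitely many sets $O\times O'$ of the following kind. The set $O$ is a coordinate cube, and for some $i\in\{1,2\}$ the derivative $|\partial_1^i(n\cdot z)|$ is bounded away from zero on $O\times O'$.

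On each segment of $O$ parallel to the first axis, the set $\{|n\cdot z+n_0|\le x\}$ then has length at most $C\min\{1,x^{1/i}\}\le C\sqrt x$. By Fubini's theorem, for every ball $A$ of radius $\rho$,
$$\nu_0\{z\in A:|n\cdot z+n_0|\le x\}\le C\rho^{q-1}\sqrt x.$$

Choose $\omega$ so that $\mathbb P^0(|w_r|>\omega\sqrt r)\le\eta/2$ for all $r$. Given $\mathcal F_r$, the law of $\zeta$ is proportional to $e^{-|X_r-z|^2/2r}\nu_0(\mathrm dz)$. If $X_r$ is within $\omega\sqrt r$ of $F$, the normalizing constant is at least $c_\omega r^{q/2}$. Therefore
$$\mathbb P^0\left(|n\cdot\zeta+n_0|\le c_\eta r,\ |w_r|\le\omega\sqrt r\right)\le C_\omega\,r^{-q/2}\,r^{(q-1)/2}\sqrt{c_\eta r}=C_\omega\sqrt{c_\eta}.$$
Choose $c_\eta$ so that this is at most $\eta/2$. □

### 4.3. Proof of Theorem 4.1, Item 2

Let $\Gamma_*$ attain $\kappa_*$. By (4.2), we may replace it by its projection onto the convex hull of $\{G(z):z\in F\}$, so that $0<\Gamma_*\le I$. Fix $\gamma>0$ with $G(z)\ge2\gamma I$ on $F$.

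**Definition 4.2** (Tangent auxiliaries). *Start with the auxiliary drift*
$$\tilde b_0(s,x)=-\frac{L^\top(I-\Gamma_*)(Lx-v)}{2(s+\varepsilon)}.$$
*Set $s_j=\exp(-2^{j-1}\lambda-j-1)$ for $j\ge1$. At each level with $s_j>\varepsilon$, update as follows.*

1. *Compute $z_j=D_{s_j+\varepsilon}(X_{s_j})$.*
2. *Let $P_j$ be the spectral projection of $\nabla D_{s_j+\varepsilon}(X_{s_j})$ for the eigenvalues above $1/2$. If $LP_jL^\top\ge\gamma I$ fails, set $P_j=I$.*
3. *Until the next update, or until $s=0$ if there is none, use the auxiliary drift*
$$\tilde b_j(s,x)=-\frac{(I-P_j)(x-z_j)}{s+\varepsilon}.$$

This formula gives $s_{J+1}<\varepsilon$, so there are at most $J$ updates. Each one needs the score and its Jacobian at a single point. The levels satisfy $s_j^2/s_{j+1}=e^{-j}$.

*Proof.* We bound $V$ and $V'$, and apply Proposition 2.1.

**Before the first update.** Consider the coordinate of $Lx-v$ along an eigenvector of $\Gamma_*$ with eigenvalue $\tau\in(0,1]$. From level $s$ to level $0$, the auxiliary process multiplies it by $(1+s/\varepsilon)^{(\tau-1)/2}$ and adds variance $\varepsilon((1+s/\varepsilon)^\tau-1)/\tau$. The guidance is therefore $-\alpha_s/s$ times this coordinate, where
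$$\alpha_s=\frac{\tau s}{(s+\varepsilon)\left(1-(1+s/\varepsilon)^{-\tau}\right)}.$$
We have $|\alpha_s-\tau|\le C(\varepsilon/s)^\tau$ for $s\ge\varepsilon$, and $|\alpha_s-1|\le Cs/\varepsilon$ for $s\le\varepsilon$.

On $[\max(s_1,\varepsilon),1]$, the guidance thus differs from $-L^\top\Gamma_*Lw_s/s$ by a term whose squared integral has bounded $\mathbb P^0$-mean. Since $\log(1/s_1)=\lambda+2$, Lemma 2.3 shows that this interval contributes at most $(2\kappa_*+\eta)\lambda+O_P(1)$ to $V$, for each fixed $\eta>0$.

**After an update.** We have $\|P_j-P\|\le C\|\nabla D_{s_j+\varepsilon}(X_{s_j})-P\|$. When the right-hand side is small, this is the perturbation bound for spectral projections, and the test in step 2 is passed. Otherwise it holds because both projections are bounded. Under $\mathbb P^0$, Lemma 2.1 now gives
$$P_j-P=\mathcal O(\sqrt{s_j}),\qquad e_j:=(I-P_j)(z_j-\zeta)=(P-P_j)Pw_{s_j}+\mathcal O(s_j)=\mathcal O(s_j).\tag{4.8}$$

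Let $\Phi=P_j+\frac{\varepsilon}{s+\varepsilon}(I-P_j)$. Started from $x$ at level $s$, the auxiliary process ends with mean $z_j+\Phi(x-z_j)$ and covariance $s\Phi$. Using $v=L\zeta$, we find
$$g_s=-\frac1s\,\Phi L^\top(L\Phi L^\top)^{-1}L\left(\Phi w_s+\frac{s}{s+\varepsilon}e_j\right).\tag{4.9}$$
The map $\Phi\mapsto\Phi L^\top(L\Phi L^\top)^{-1}L\Phi$ is Lipschitz on the set where $0\le\Phi\le I$ and $L\Phi L^\top\ge\gamma I$. It sends $P$ to $Q$ and $I$ to $\Pi$. For $\varepsilon\le s\le s_j$, we have $\Phi-P=\mathcal O(\sqrt{s_j}+\varepsilon/s)$, so
$$g_s+\frac{Qw_s}s=\mathcal O\left(\sqrt{s_j/s}+\varepsilon s^{-3/2}+s_j/s\right)=\mathcal O\left(s_j/s+\varepsilon s^{-3/2}\right).$$
By (2.2), the expected contribution to $V$ of all intervals after the first update is at most
$$C+C\sum_{j\ge1}s_j^2/s_{j+1}=C+C\sum_{j\ge1}e^{-j}<\infty.$$
Hence $V\le(2\kappa_*+\eta)\lambda+O_P(1)$ under $\mathbb P^0$, and by (2.1) also under $\mathbb P^*$.

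**Below level $\varepsilon$.** If there is no update, the bound on $\alpha_s-1$ gives $|g_s+\Pi w_s/s|\le C|w_s|/\varepsilon$. Otherwise, let $j$ be the last update. Since $\|\Phi-I\|\le Cs/\varepsilon$, equation (4.9) gives
$$|g_s+\Pi w_s/s|\le C(|w_s|+|e_j|)/\varepsilon.$$
Here $s_j^2\le s_{j+1}\le\varepsilon$. So $|e_j|^2/\varepsilon$ is tight under $\mathbb P^*$, by (4.8) and (2.1). In both cases, Lemma 2.2 gives $V'=O_P(1)$. Proposition 2.1, with $\eta$ small, proves the claim. □

## 5 Discussion

### 5.1. Assumptions

The results are asymptotic in $\varepsilon$ for a fixed manifold, and we have not tracked how the constants depend on the dimension. Exact scores and exact simulation isolate the particle error, so the lower bounds are not caused by time discretization. They are consistent with [Boc25, Theorem 5.1], whose constant may depend on the data distribution.

The two lower bounds have different scopes. Theorem 3.1 concerns the generated samples $X_0$, for four specific proposals. Theorem 4.1 covers every linear auxiliary, but it concerns path events. We do not claim that it holds for the marginal of $X_0$ alone. Neither result excludes an efficient sampler that resamples at every step.

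### 5.2. Improved Auxiliaries

By Table 3.1, refreshing a constant drift leaves a positive exponent wherever an angle is nonzero, even when this is done continuously. Refreshing the linear part can remove the exponent, and it only needs to be done about once each time the noise level is squared. The cost of linearization raised in [Boc25, Section 8.2.1] is therefore about $\log_2\log(1/\varepsilon)$ Jacobians per path in this setting.

The optimal initial matrix $\Gamma_*$ depends on the geometry of $F$. Replacing it by $I$, which means starting with ZDA, changes $\kappa_*$ to $\max\kappa_I\le2\kappa_*$ in the proof of the upper bound. This loses at most one update.

## 6 Conclusion

For data near a manifold, the principal angles between the observation and the tangent spaces determine the particle exponent of the guided importance samplers studied here. With too few particles, the concrete proposals can discard part of the conditional distribution while their effective sample size diverges. For curved fibres and path events, the best exponent attainable with linear auxiliaries and $J$ deterministic update levels is $\kappa_*2^{-J}$.

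## Appendix A: Additional Proofs

### A.1. Proof of Lemma 2.1

On a sufficiently thin closed tube around $S$, the nearest point projection $\pi$ is smooth, and $\pi(x)$ is the unique, nondegenerate minimizer of $z'\mapsto|x-z'|^2$ on $S$. Locally in $x$, the Morse lemma with parameters provides coordinates $y$ on $S$ near $\pi(x)$ in which $|x-z'|^2=|x-\pi(x)|^2+|y|^2$. Consequently,
$$(\mu*\varphi_u)(x)=u^{-(d-k)/2}e^{-|x-\pi(x)|^2/2u}\,\psi(u,x).$$
Here $\psi$ is the integral of $\varphi_u(y)$ against a smooth function of $(x,y)$, compactly supported in $y$ and positive at $y=0$, plus a remainder. The remainder and its first two $x$-derivatives are $O(u^{-C}e^{-c/u})$. So $\psi$ is bounded away from zero, and its first two $x$-derivatives are bounded, uniformly over the tube and $u\in(0,2]$.

The gradient of $|x-\pi(x)|^2/2$ is $x-\pi(x)$, so $D_u=\pi+u\nabla\log\psi$. For $z\in S$, we have $\pi(z)=z$ and $\nabla\pi(z)=P(z)$. Taylor's theorem gives both bounds when $|w|$ is below the radius of the tube. For larger $|w|$, they hold because $D_u$ and $u\nabla D_u$ are the mean and covariance of a measure on the compact set $S$. The proof for $F$ is the same. □

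### A.2. Proof of Lemma 2.2

Under $\mathbb P^*$, the law of $Z$ is proportional to
$$\varphi_\varepsilon(Lz-v)\,\varphi_{1+\varepsilon}(K(y_0-z))\,\mu(\mathrm dz).$$
Given $Z$, the vector $K(X_0-Z)$ is Gaussian with mean of order $\varepsilon$ and covariance at most $\varepsilon I$. Given $(Z,X_0)$, the path is a Brownian bridge.

**Item 1.** By transversality and compactness, for small $r$ there is a diffeomorphism
$$\Psi:F\times\{|y|<r\}\to\{z\in S:|Lz-v|<r\},\qquad\Psi(z,0)=z,\quad L\Psi(z,y)=v+y.$$
In these coordinates, $\mu$ has a smooth positive density. By the coarea formula, this density is proportional to that of $\nu_0$ at $y=0$.

Define $(\zeta,y)=\Psi^{-1}(Z)$ when $Z$ lies in the range of $\Psi$. The complementary event has probability $O(e^{-c/\varepsilon})$, and on it we draw $\zeta$ independently from $\nu$. Integrating out $y$ shows that the density of $\zeta$ with respect to $\nu$ is bounded and tends to $1$ uniformly. The Gaussian factor in $y$ gives $Z-\zeta=\mathcal O(\sqrt\varepsilon)$. Since $LX_0=L\zeta$, it follows that $X_0-\zeta=\mathcal O(\sqrt\varepsilon)$, and then $w_s=\mathcal O(\sqrt\varepsilon)$ for $s\le\varepsilon$.

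**Item 2.** Consider the bridges from $y_0$ to $X_0$ and from $y_0$ to $\zeta$. At level $\varepsilon$, both are Gaussian with covariance $\varepsilon(1-\varepsilon)I$, and their means differ by $(1-\varepsilon)(X_0-\zeta)$. Given $X_\varepsilon$, their laws on $[\varepsilon,1]$ agree. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\mathbb P^*\Vert\mathbb P^0)\le\mathrm{KL}(\mathrm{Law}(\zeta)\Vert\nu)+\frac{\mathbb E^*|X_0-\zeta|^2}{2\varepsilon}\le C.$$

**Item 3.** The drift is $b^*=\mathbb E^*[X_0-X_s\mid\mathcal F_s]/s$. Its component $\Pi b^*$ equals $-\Pi w_s/s$. Conditioning first on $Z$ gives
$$Kb^*=\frac{\mathbb E^*[K(Z-X_s)\mid\mathcal F_s]}{s+\varepsilon},$$
which is $\mathcal O(\varepsilon^{-1/2})$ for $s\le\varepsilon$. □

## Bibliography

[BMS20] J. Bierkens, F. van der Meulen, and M. Schauer. "Simulation of elliptic and hypo-elliptic conditional diffusions". *Advances in Applied Probability* 52.1 (2020), pp. 173–212.

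[Boc25] V. R. Bockstael. *Conditioning Generative Diffusion Models: Training-free and Asymptotically Consistent*. MSc thesis, TU Delft, 2025.

[Boy+24] B. Boys, M. Girolami, J. Pidstrigach, S. Reich, A. Mosca, and O. D. Akyildiz. "Tweedie moment projected diffusions for inverse problems". *Transactions on Machine Learning Research* (2024).

[BP10] M. Barczy and G. Pap. "α-Wiener bridges: singularity of induced measures and sample path properties". *Stochastic Analysis and Applications* 28.3 (2010).

[Car+24] G. Cardoso, Y. Janati El Idrissi, S. Le Corff, and E. Moulines. *Monte Carlo guided Diffusion for Bayesian linear inverse problems*. arXiv:2308.07983.

[CD18] S. Chatterjee and P. Diaconis. "The sample size required in importance sampling". *Annals of Applied Probability* 28.2 (2018), pp. 1099–1135.

[DH06] B. Delyon and Y. Hu. "Simulation of conditioned diffusion and application to parameter estimation". *Stochastic Processes and their Applications* 116.11 (2006), pp. 1660–1675.

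[Geb41] H. Gebelein. "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung". *ZAMM* 21 (1941), pp. 364–379.

[Gup+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. "Diffusion posterior sampling is computationally intractable". ICML, 2024.

[KSC25] A. Karan, K. Shah, and S. Chen. *ReGuidance: A Simple Diffusion Wrapper for Boosting Sample Quality on Hard Inverse Problems*. arXiv:2506.10955.

[MS17] F. van der Meulen and M. Schauer. *On residual and guided proposals for diffusion bridge simulation*. arXiv:1708.04870.

[Por+26] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino. *Diffusion-Based Posterior Sampling: A Feynman–Kac Analysis of Bias and Stability*. arXiv:2605.06538.

[SMZ17] M. Schauer, F. van der Meulen, and H. van Zanten. "Guided proposals for simulating multi-dimensional diffusion bridges". *Bernoulli* 23.4A (2017), pp. 2917–2950.

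[Str+26] S. Strasman, G. V. Cardoso, S. Le Corff, V. Lemaire, and A. Ocello. *Theoretical Guarantees for SMC-Guided Diffusion Sampling*. arXiv:2607.04780.

[Whi+17] G. A. Whitaker, A. Golightly, R. J. Boys, and C. Sherlock. "Improved bridge constructs for stochastic differential equations". *Statistics and Computing* 27.4 (2017), pp. 885–900.

[Wu+23] L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei, and J. P. Cunningham. *Practical and Asymptotically Exact Conditional Sampling in Diffusion Models*. arXiv:2306.17775.
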